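# One Network Bootstrap for Degenerate and Non-Degenerate U-Statistics, at the Optimal Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct a single bootstrap for sparse networks that is consistent for every network U-statistic with a rational-valued kernel. The normalised linking function only has to be bounded, and the expected degree may diverge arbitrarily slowly. The statistic may be degenerate to any order and its limit need not be normal. Consistency holds in the quadratic Wasserstein distance at the scale of the statistic's standard deviation. It also holds in the Kolmogorov distance when the motifs involved are above their appearance threshold. This removes the continuity and non-degeneracy assumptions of Nowakowicz (2024) and relaxes the requirement that degrees grow faster than $\sqrt{n\log n}$. A statistic-specific variant runs in polynomial time and covers all real kernels. We prove that the degree condition is necessary, that no single network generator covers all real kernels, and that consistency cannot be uniform over models.

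## 1 Introduction

A researcher who observes one network often needs the sampling distribution of several statistics computed from it. A bootstrap that generates whole networks is convenient for this: one set of simulated networks serves every statistic, and no limit theory has to be worked out.

Nowakowicz (2024) proposes such a bootstrap for the sparse latent space model with edge density $\rho_n$. Theorem 3 of that paper gives consistency for U-statistics under three restrictions:

- the linking function satisfies a continuity condition;
- the degree satisfies $n\rho_n\gg\sqrt{n\log n}$, with a further condition that depends on the statistic;
- the statistic is non-degenerate.

The degenerate case is left open there. It matters because degeneracy occurs in the models most often used as null hypotheses, such as Erdős–Rényi graphs and balanced block models.

In a sparse degenerate model, the leading source of variation depends on both the unknown linking function and the rate of $\rho_n$. A consistent estimate of the linking function is then not enough. Estimation error revives terms that vanish in the true model, and these can be as large as the leading term. We show that the procedure of Nowakowicz (2024) can overstate the variance of the edge density by a factor of $3/2$.

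Our remedy is to make the estimate inherit the algebraic relations of the truth. Every degeneracy that matters is a polynomial identity among network moments. There are only countably many such identities with rational coefficients, and each can be tested. We build a consistent estimator that eventually satisfies each true identity, up to an error smaller than any power of $n$.

We make three contributions.

1. Networks drawn from this estimator are valid for all rational U-statistics whenever $n\rho_n\to\infty$ (Theorem 2), and for ratios such as transitivity (Corollary 1).
2. Because the estimator involves an exhaustive search, we give a polynomial-time procedure with the same guarantee for any given real kernel (Theorem 3).
3. We show that the remaining restrictions on the degree, on the class of kernels and on uniformity cannot be removed by any method (Theorem 4).

Section 2 reviews earlier work. Section 3 defines the model and the procedures, Section 4 states the results and Section 5 concludes. All proofs are in Appendix A.

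## 2 Related literature

### 2.1 Network bootstrap

Whole networks are generated by Green and Shalizi (2022), Levin and Levina (2019) and Nowakowicz (2024). Their distributional results concern non-degenerate statistics. So do the higher-order results of Lin, Lunde, and Sarkar (2020) and Zhang and Xia (2022).

Degeneracy has been handled by methods tailored to a given statistic.

- Shao et al. (2022) give a normal approximation for motif densities in sparse networks that adapts to degeneracy.
- Chatterjee, Dan, and Bhattacharya (2024) combine a degeneracy test with a multiplier bootstrap in dense networks.
- Barthel and Jentsch (2026) bootstrap generalised U-statistics of any degeneracy order, assuming strong $L^2$ convergence of the normalised projections and suitable estimates of them. Their feasible version from observed data is for fixed kernels, which for networks means a fixed linking function.
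- Le Minh (2026) characterises when Gaussian inference for row-column exchangeable arrays is uniformly valid, under fourth-moment conditions.

None of these generates networks. On the probabilistic side, Chatterjee et al. (2025) prove that a single subgraph count is asymptotically normal throughout the sparse range above its appearance threshold. Signed combinations of counts need not be normal (Section 3.2).

To our knowledge, no earlier method covers arbitrary U-statistics at arbitrary diverging degree, even one statistic at a time.

### 2.2 Linking function estimation

Borgs, Chayes, and Smith (2015) and Borgs et al. (2015) show that a diverging degree suffices for consistent estimation without smoothness. Our pilot estimator is a convex relative of the least cut norm estimator in the second paper. It uses Grothendieck's inequality in the manner of Alon and Naor (2006) and Guédon and Vershynin (2016). The new ingredient is the correction that enforces moment identities.

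### 2.3 Other

We use the orthogonal decomposition of Janson and Nowicki (1991), in a form close to Kaur and Röllin (2021). The moment calculation in Lemma A.7 adapts the one known for Erdős–Rényi graphs (Janson 1994). Proving bootstrap consistency by coupling goes back to Bickel and Freedman (1981). Deleting low-order projections from a degenerate bootstrap statistic is due to Arcones and Giné (1992).

Resampling from a superefficient estimator is studied by Putter and van Zwet (1996) and Beran (1997), and testing countably many exact relations by Cover (1973). Our lower bounds use the contiguity argument of Mossel, Neeman, and Sly (2015) and Bahadur's (1964) argument against superefficiency. Part 3 of Theorem 4 parallels an impossibility result of Menzel (2021).

## 3 Model: setup, definitions and the bootstrap procedure

### 3.1 Setup

Let $\xi_i$ and $\eta_{ij}=\eta_{ji}$, $i<j$, be independent and uniform on $[0,1]$. We observe the $n\times n$ matrix with zero diagonal and entries
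$$A_{ij}=\mathbf 1\big(\eta_{ij}\le h_{0,n}(\xi_i,\xi_j)\big),\qquad h_{0,n}=\rho_nw_0 .$$
Here $w_0\ge0$ is symmetric and measurable, and $\int w_0=1$. Since no smoothness is imposed, taking uniform features loses no generality (Lovász 2012).

**Assumption 1.** The function $w_0$ is bounded, $\rho_n\to0$ and $n\rho_n\to\infty$.

We write $M_0$ for the essential supremum of $w_0$ and take $w_0\le M_0$ everywhere. Neither $M_0$ nor $\rho_n$ is known.

Let $(\xi^*,\eta^*)$ be an independent copy of $(\xi,\eta)$. For any linking function $h$, let $A^*(h)$ be the network built from $h$ and $(\xi^*,\eta^*)$. Thus $A^*(h_{0,n})$ is an independent copy of $A$. We write $P^*$, $\mathrm{Var}^*$ and $\|\cdot\|_*$ for probability, variance and $L^2$ norm over $(\xi^*,\eta^*)$.

We identify a $k\times k$ matrix with the step function on $k$ equal subintervals of $[0,1]$, and use the norms of that function. Before an estimator is compared with $w_0$ or inserted in $A^*(\cdot)$, the $n$ intervals of length $1/n$ are rearranged in increasing order of $\xi_i$. This unobservable rearrangement changes no bootstrap distribution. It only fixes a coupling.

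### 3.2 The object of interest

For a simple graph $F$ with $\nu(F)$ nodes and $e(F)$ edges, the *network moment* of a function $u$ is
$$t(F,u)=\int\prod_{ab\in F}u(x_a,x_b)\,dx .$$
A *moment polynomial* $Q$ is a finite linear combination of network moments, including the constant $1$. It is *rational* if its coefficients are. Moments multiply over disjoint unions, so products of moment polynomials are moment polynomials.

A *kernel* is a function $g$ of a graph on $[m]=\{1,\dots,m\}$ that is invariant under relabelling. It has a unique expansion
$$g(a)=\sum_F c_F\prod_{e\in F}a_e$$
over graphs $F$ on $[m]$. It is *rational* if its values, or equivalently the $c_F$, are rational. With $\iota$ ranging over $m$-sets of nodes, put
$$U_g(A)=\binom nm^{-1}\sum_\iota g(A(\iota)),\qquad \theta_g(h)=\sum_Fc_F\,t(F,h),\qquad \Delta_g(h)=U_g(A^*(h))-\theta_g(h).$$
Our target is the law of $\Delta_g(h_{0,n})$, which is that of $U_g(A)-\theta_g(h_{0,n})$. Its variance is $\sigma_n^2$.

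To handle ratios, we also allow each $c_F$ to be a moment polynomial evaluated at $h$. Such a kernel is rational if those polynomials are.

The *motif density* of a graph $F_0$ on $[m]$ has kernel $\sum_{F\cong F_0}\prod_{e\in F}a_e$. For the *induced* motif density each term is multiplied by $\prod_{e\notin F}(1-a_e)$.

**Example.** The symmetrisation of $a_{12}a_{13}-a_{12}a_{34}$ measures degree heterogeneity. Let $w_0(x,y)=1+\lambda s(x)s(y)$, where $s=\pm1$ on the two halves of $[0,1]$ and $0<\lambda\le1$. The decomposition in Section 3.6 gives
$$\sigma_n^2\sim 2\lambda^4\rho_n^4/n^2+2\rho_n^2/n^3 .$$
The first term comes from the average of $s(\xi_i)s(\xi_j)$, which has a centred chi-squared limit. The second comes from link noise. The leading term therefore changes at $\rho_n\asymp n^{-1/2}$.

### 3.3 Pilot estimator

Let $\hat\rho_n$ be the observed edge density and $\varepsilon_n=(n\hat\rho_n)^{-1/4}$. If $A$ is empty, all estimators are set to zero. For an $n\times n$ matrix $B$, define
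$$\|B\|_G=n^{-2}\max\sum_{i,j}B_{ij}\langle x_i,y_j\rangle ,$$
where the maximum is over unit vectors. Let $\mathcal B$ be the set of symmetric matrices with non-negative entries and $\|B-A/\hat\rho_n\|_G\le\varepsilon_n$. Put
$$\hat M=2\min_{B\in\mathcal B}\|B\|_\infty,\qquad \tilde w=\arg\min\{\|B\|_2:\ B\in\mathcal B,\ \|B\|_\infty\le\hat M\}.$$
Both are semidefinite programmes of polynomial size.

### 3.4 Linking function estimator

Fix an enumeration $Q_1,Q_2,\dots$ of the rational moment polynomials and let $N=n^{\lceil\log n\rceil}$. Let $\mathcal V$ be the finite set of symmetric $N\times N$ matrices whose entries are multiples of $1/N$ in $[0,\hat M]$. Let $\hat w$ minimise over $\mathcal V$ the loss
$$L(v)=\|v-\tilde w\|_1+\sum_{l=1}^n2^{-l}\,\mathbf 1\Big(|Q_l(\tilde w)|\le\sqrt{\varepsilon_n}\ \text{ and }\ |Q_l(v)|>N^{-1/3}\Big).\tag{1}$$
A candidate is penalised whenever it violates an identity that the pilot approximately satisfies. Our estimator is $\hat h_n=\min(1,\hat\rho_n\hat w)$.

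### 3.5 Network bootstrap procedure

1. Compute $\hat\rho_n$, $\tilde w$ and $\hat h_n$.
2. Sample $n$ nodes with replacement from the $N$ rows of $\hat h_n$.
3. Link the sampled nodes independently, with the probabilities given by $\hat h_n$.
4. Evaluate any statistic of interest on the resulting network, and repeat steps 2–4.

Steps 1–3 do not depend on the statistic.

### 3.6 A decomposition and a polynomial-time variant

A *pattern* is a graph $H=(S,E)$ with $\emptyset\ne S\subseteq[m]$. Isolated nodes are allowed. Let $I_a$ denote integration over $x_a$, and define
$$\psi_H(h)=\prod_{a\notin S}I_a\prod_{a\text{ isolated in }H}(1-I_a)\ \sum_{F\supseteq E}c_F\prod_{ab\in F\setminus E}h(x_a,x_b).$$
This is a function of $(x_a)_{a\in S}$. Let $\psi_{H,r}(h)$, $0\le r\le R$, be its part that is homogeneous of degree $r$ in $h$.

Write $Z_{ij}(h)=A^*_{ij}(h)-h(\xi_i^*,\xi_j^*)$. Let $D_{H,r}(h)$ be the average, over injections $\iota:S\to[n]$, of
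$$\psi_{H,r}(h)(\xi^*_\iota)\prod_{ab\in E}Z_{\iota_a\iota_b}(h).$$
Substituting $A^*_{ij}=h(\xi^*_i,\xi^*_j)+Z_{ij}$ in $g$, and $1=I_a+(1-I_a)$ at each node not covered by $E$, gives
$$\Delta_g(h)=\sum_{H,r}D_{H,r}(h).\tag{2}$$

Let $\beta_l(h)$ be the covariance between the values of $g$ on two $m$-sets that share $l$ nodes. Since $A_{ij}^2=A_{ij}$, this is a moment polynomial. Define moment polynomials $\zeta_k$ and $z_{k,j}$ by
$$\zeta_k=\sum_{l=1}^k(-1)^{k-l}\binom kl\beta_l,\qquad \zeta_k(\rho u)=\sum_j\rho^jz_{k,j}(u).\tag{3}$$
They are rational when $g$ is. With $\min\emptyset=\infty$, put
$$j_k=\min\{j:z_{k,j}(w_0)\neq0\},\qquad \hat j_k=\min\{j:|z_{k,j}(\tilde w)|>\sqrt{\varepsilon_n}\}.$$

The *trimmed bootstrap* draws networks from $\tilde h_n=\min(1,\hat\rho_n\tilde w)$ and reports
$$\tilde\Delta_g=\sum_{(H,r):\ 2r+e(H)\ge\hat j_{\nu(H)}}D_{H,r}(\tilde h_n).$$
For a fixed kernel, it needs only the pilot and polynomially many arithmetic operations per draw.

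## 4 Main results

### 4.1 Consistency of the linking function estimator

**Theorem 1.** *Under Assumption 1:*

1. *$\hat\rho_n/\rho_n\xrightarrow{p}1$, $\ \|\hat w-w_0\|_1\xrightarrow{p}0$ and $P(\|\hat w\|_\infty\le2M_0)\to1$.*
2. *For every rational moment polynomial $Q$ with $Q(w_0)=0$, we have $P(|Q(\hat w)|\le N^{-1/3})\to1$.*

### 4.2 Consistency of the bootstrap procedure

Convergence of distribution functions requires some protection against atoms, because a rare motif is counted zero times with non-vanishing probability. Let $\mu(G)=n^{\nu(G)}\rho_n^{e(G)}$. Call a graph *abundant* if $\mu(G)\to\infty$ for each of its non-empty subgraphs $G$. This is the usual condition for being above the appearance threshold.

**Assumption 2.** At least one of the following holds.

- 2.1 Every $F$ with $c_F\ne0$ is abundant.
- 2.2 $U_g$ is the induced density of an abundant motif $F_0$ with $e(F_0)\ge1$ and $t(F_0,w_0)>0$.
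- 2.3 $\mathrm{Var}\big(\sum_i\mathbb E(U_g(A)\mid\xi_i)\big)/\sigma_n^2\to1$.

For forests and cycles, 2.1 already follows from Assumption 1. Condition 2.3 describes the regime treated by the proof in Nowakowicz (2024).

**Theorem 2.** *Let Assumption 1 hold, and let $g$ be any rational kernel with $\sigma_n>0$ for all large $n$.*

1. *We have*
$$\|\Delta_g(\hat h_n)-\Delta_g(h_{0,n})\|_*\big/\sigma_n\xrightarrow{p}0 .$$
*In particular, $\mathrm{Var}^*(\Delta_g(\hat h_n))/\sigma_n^2\xrightarrow{p}1$, and the quadratic Wasserstein distance between the bootstrap law and the true law is $o_p(\sigma_n)$.*

2. *If Assumption 2 also holds, then*
$$\sup_t\Big|P^*\big(\Delta_g(\hat h_n)\le t\big)-P\big(U_g(A)-\theta_g(h_{0,n})\le t\big)\Big|\xrightarrow{p}0 .$$

The coupling in part 1 does not depend on $g$. The result therefore holds jointly for any finite list of statistics, each at its own scale. The rationals can be replaced throughout by any countable subfield of $\mathbb R$ chosen in advance.

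**Corollary 1.**

1. *Under the conditions of Theorem 2(2), let $\hat q_\alpha$ be the $\alpha$-quantile of $\Delta_g(\hat h_n)$ under $P^*$. The interval $[U_g(A)-\hat q_{1-\alpha/2},\,U_g(A)-\hat q_{\alpha/2}]$ covers $\theta_g(h_{0,n})$ with probability tending to $1-\alpha$.*

2. *Let Assumption 1 hold, and let $g_1,g_2$ be rational kernels satisfying 2.1. Suppose that, under $h_{0,n}$ and for large $n$, we have $\theta_{g_2}\ne0$, $\mathrm{Var}(U_{g_2})=o(\theta_{g_2}^2)$ and $\mathrm{Var}(\theta_{g_2}U_{g_1}-\theta_{g_1}U_{g_2})>0$. Then Theorem 2(2) and part 1 hold for $U_{g_1}/U_{g_2}$, centred at $\theta_{g_1}/\theta_{g_2}$.*

Part 2 covers transitivity whenever $w_0$ has positive triangle density.

**Theorem 3.** *Let Assumption 1 hold, and let $g$ be any real kernel with $\sigma_n>0$ for all large $n$.*

1. *Both parts of Theorem 2 hold with $\tilde\Delta_g$ in place of $\Delta_g(\hat h_n)$.*

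2. *Suppose the $c_F$ are constants and*
$$\rho_n^{2e(F)}/\mu(H)=O(\sigma_n^2)\quad\text{whenever }c_F\ne0\text{ and }H\subseteq F\text{ is a pattern}.\tag{4}$$
*Then both parts of Theorem 2 hold, without trimming, for any estimator $\rho_nu_n$ such that $\|u_n-w_0\|_1\xrightarrow{p}0$ and $u_n$ is bounded by a constant with probability tending to one. Condition (4) holds for every non-degenerate motif density, induced or not.*

As in Nowakowicz (2024), a motif density is non-degenerate if $\psi_{H,e(F_0)}(w_0)$ is not almost everywhere zero for a one-node pattern $H$. For these statistics, networks drawn directly from the pilot are valid.

**Remark.** The sparsity condition of Nowakowicz (2024) is $n^{m-1}\rho_n^{\tau}\to\infty$, where $\tau$ is the least number of edges on which $g\neq0$. The proof there is written for $m=2$. For larger $m$, the condition must also be imposed on subgraphs to obtain the stated normal limit.

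For example, a $K_6$ with one pendant edge satisfies the condition at $\rho_n=n^{-0.35}$. Yet Lemma A.6 gives $\sigma_n^2\ge c\rho_n^{32}n^{-3/4}$, which exceeds the stated order $\rho_n^{32}/n$. This motif is abundant, so Theorem 2 applies to it.

### 4.3 What cannot be improved

We first show that degenerate statistics do need a correction.

**Proposition 1.** *Let $w_0\equiv1$ and let $U_g$ be the edge density. Run the procedure of Nowakowicz (2024) with any sparsity and bandwidth allowed by Assumption 1 of that paper, and with a smoothing kernel that is constant near zero. Then the ratio of the bootstrap variance to $\sigma_n^2$ tends in probability to $3/2$.*

For $\pi\in(0,1)$, let $P_\pi$ be the model with linking function $\rho_n\mathbf 1(x\le\pi)\mathbf 1(y\le\pi)$.

**Theorem 4.** *Let $0<\rho_n\to0$.*

1. *If $\liminf n\rho_n<\infty$, there are two bounded choices of $w_0$ such that no estimator of the variance of the triangle density is ratio-consistent under both.*

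2. *If $n\rho_n\to\infty$, no rule that maps $A$ to a distribution over $n$-node networks satisfies $\mathrm{Var}^*(U_g)/\sigma_n^2\xrightarrow{p}1$ under every $P_\pi$ for all real kernels of order 8 with $\sigma_n>0$.*

3. *If $n\rho_n\to\infty$, there is a rational kernel for which no estimator of $\sigma_n^2$ is ratio-consistent uniformly over $P_\pi$, $\pi\in[1/3,2/3]$.*

Hence, in the sparse model, a bootstrap satisfying Theorem 2(1) for all bounded $w_0$ exists if and only if $n\rho_n\to\infty$.

## 5 Conclusion and extensions

One network generator serves all rational U-statistics as soon as the expected degree diverges. Our guarantees are asymptotic, and they are necessarily pointwise in $w_0$. We have not studied finite-sample performance.

The minimisation in (1) is finite but impractical, so applications should use Theorem 3. Two questions remain open: whether a polynomial-time generator can satisfy Theorem 2, and whether similar results hold for eigenvalues and centralities.

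## A Appendix: proofs

We write "w.h.p." for "with probability tending to one". Constants $C,c>0$ do not depend on $n$. Facts (F1)–(F4) are stated in Section A.4. For an $n\times n$ matrix, let $\|B\|_\pm=n^{-2}\max_{x,y\in[-1,1]^n}x'By$.

### A.1 Proof of consistency of the linking function estimator

Let $W_{ij}=w_0(\xi_i,\xi_j)$ for $i\ne j$, and $W_{ii}=0$.

**Lemma A.1.** *Take $k$ independent uniform points, sort them, and let $W^{(k)}$ be the matrix of values of $w_0$ at pairs of these points, with zero diagonal. Then $\|W^{(k)}-w_0\|_1\xrightarrow{p}0$. Moreover, $Q(W^{(k)})=Q(w_0)+O_p(k^{-1/2})$ for each moment polynomial $Q$.*

*Proof.* For a continuous function $w'$ in place of $w_0$, the first claim follows from the Glivenko–Cantelli theorem. The matrices built from $w_0$ and $w'$ are at expected $L^1$ distance at most $\|w_0-w'\|_1$, which can be made arbitrarily small.

For the second claim, $t(F,W^{(k)})$ is within $O(1/k)$ of a bounded U-statistic with mean $t(F,w_0)$. ∎

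**Lemma A.2.** *Under Assumption 1, $\hat\rho_n/\rho_n\xrightarrow{p}1$, $\|\tilde w-w_0\|_1\xrightarrow{p}0$, and $M_0\le\hat M\le2M_0$ w.h.p. Moreover, $Q(\tilde w)=Q(w_0)+O_p(\varepsilon_n)$ for each moment polynomial $Q$.*

*Proof.* The ratio $\hat\rho_n/\rho_n$ has mean one and variance $O(n^{-1}+n^{-2}\rho_n^{-1})=O(n^{-1})$. In particular $\varepsilon_n\xrightarrow{p}0$.

*Step 1: $W\in\mathcal B$.* Condition on $\xi$ and fix sign vectors $x,y$. Then $x'(A-\rho_nW)y$ is a sum of independent centred variables bounded by 2, with total variance at most $2M_0n^2\rho_n$. By Bernstein's inequality, for fixed $K$ and large $n$, it exceeds $Kn\sqrt{n\rho_n}$ with probability at most $\exp(-K^2n/(5M_0))$.

A union bound over the $4^n$ pairs of sign vectors gives $\|A/\rho_n-W\|_\pm=O_p((n\rho_n)^{-1/2})$. Also $\|A/\hat\rho_n-A/\rho_n\|_\pm\le|1-\hat\rho_n/\rho_n|$. By (F1), $W\in\mathcal B$ w.h.p. On that event $\hat M\le2M_0$ and
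$$\|B-W\|_\pm\le2\varepsilon_n\quad\text{for all }B\in\mathcal B.\tag{5}$$

*Step 2: $\hat M\ge M_0$.* By Lebesgue's differentiation theorem, the average of $w_0$ over some rectangle $J\times J'$ exceeds $3M_0/4$. Test (5) against the indicators of $\{i:\xi_i\in J\}$ and $\{j:\xi_j\in J'\}$. By the law of large numbers, w.h.p. every $B\in\mathcal B$ has an entry of at least $M_0/2$.

*Step 3: consistency.* By Steps 1 and 2, $W$ is w.h.p. feasible in the definition of $\tilde w$. Hence $\|\tilde w\|_2\le\|W\|_2$, and so
$$\|\tilde w-W\|_2^2\le2\langle W,W-\tilde w\rangle .$$
Choose a step function $0\le w'\le M_0$ with $K$ steps and $\|w'-w_0\|_1\le\delta$. Split the first factor $W$ into $(w'(\xi_i,\xi_j))_{ij}$ and a remainder. By (5), the inner product is at most
$$2K^2M_0\varepsilon_n+2M_0(\delta+o_p(1)).$$
As $\delta$ is arbitrary, $\|\tilde w-W\|_2\xrightarrow{p}0$. Lemma A.1 now gives $\|\tilde w-w_0\|_1\xrightarrow{p}0$.

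The last claim follows from (5), (F2) and Lemma A.1. ∎

*Proof of Theorem 1.* Let $V$ be an independent $W^{(N)}$, rounded down to multiples of $1/N$. Because $n$ divides $N$, the rearrangement of Section 3.1 maps $\mathcal V$ to itself. So $V\in\mathcal V$ w.h.p. by Lemma A.2. Lemmas A.1 and A.2 give $\|V-\tilde w\|_1\xrightarrow{p}0$.

Fix $l$. If $Q_l(w_0)\ne0$, then $|Q_l(\tilde w)|>\sqrt{\varepsilon_n}$ w.h.p. If $Q_l(w_0)=0$, then $Q_l(V)=O_p(N^{-1/2})$. In both cases the $l$-th indicator in $L(V)$ vanishes w.h.p. The weights are summable, so
$$L(\hat w)\le L(V)=o_p(1)\quad\text{w.h.p.}$$
Together with Lemma A.2, this proves part 1.

If $Q_l(w_0)=0$, then w.h.p. both $|Q_l(\tilde w)|\le\sqrt{\varepsilon_n}$ and $L(\hat w)<2^{-l}$. These force $|Q_l(\hat w)|\le N^{-1/3}$. ∎

### A.2 Proofs of consistency of the bootstrap procedure

Fix $M\ge M_0$, and note that $M_0\ge1$. Below, $u$ is a symmetric function with $0\le u\le M$, and constants are uniform in $u$. For $H=(S,E)$, put
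$$s_{H,r}=n^{-\nu(H)}\rho_n^{2r+e(H)},\qquad q_{H,r}(u)=\int\psi_{H,r}(u)^2\prod_{ab\in E}u(x_a,x_b)\,dx .$$

A bounded function $\psi$ of $(x_a)_{a\in S}$ is *admissible* if $I_a\psi=0$ for every isolated node $a$ of $H$. Each $\psi_{H,r}$ is admissible. A *summand* is a variable $\psi(\xi^*_\iota)\prod_{ab\in E}Z_{\iota_a\iota_b}(h)$ with $\psi$ admissible.

Two summands with different node sets $\iota(S)$ are uncorrelated, even if they use different patterns and linking functions. Indeed, take a node $i$ that appears in only one of them. If $i$ lies on an edge, integrate out the $\eta^*$ of that edge. Otherwise integrate out $\xi_i^*$.

Now let $y_\iota$ be a summand, or the difference of two summands with the same pattern on $k$ nodes. Each node set corresponds to $k!$ injections, so
$$\|\text{average of }y_\iota\|_*^2\le\binom nk^{-1}\|y_\iota\|_*^2 .\tag{6}$$
In particular,
$$\|D_{H,r}(\rho_nu)\|_*^2\le C\,s_{H,r}\,q_{H,r}(u)\le C s_{H,r}.\tag{7}$$

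**Lemma A.3.** *For any linking function $h$ and any $S\subseteq[m]$ with $|S|=k$,*
$$\zeta_k(h)=\sum_{H=(S,E)}\int\psi_H(h)^2\prod_{ab\in E}h(x_a,x_b)\big(1-h(x_a,x_b)\big)\,dx .\tag{8}$$
*Moreover, with $\rho_n^\infty=0$,*
$$\sigma_n^2=\sum_{k=1}^m\binom mk^2\binom nk^{-1}\zeta_k(h_{0,n})\asymp\sum_{k=1}^mn^{-k}\rho_n^{j_k}.\tag{9}$$

*Proof.* Let $g_S=\sum_E\psi_{(S,E)}\prod_{e\in E}Z_e$. By the symmetry of $g$, this is the same symmetric function of the variables on $S$ for every $k$-set $S$. Given $\xi^*$, the products for different $E$ are orthogonal. Hence $\|g_S\|_*^2$ equals the right side of (8).

On an $m$-set $\iota$ we have $g-\theta_g=\sum_{\emptyset\ne S\subseteq\iota}g_S$, with uncorrelated terms. Thus $\beta_l=\sum_{k=1}^l\binom lk\|g_{[k]}\|_*^2$. Binomial inversion and (3) give (8).

The equality in (9) follows from
$$\Delta_g=\sum_k\binom mk\binom nk^{-1}\sum_{S\subseteq[n],\,|S|=k}g_S .$$
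Finally, $\zeta_k(\rho w_0)\ge0$ for small $\rho$, so $z_{k,j_k}(w_0)>0$ whenever $j_k<\infty$. Since $\rho_n\to0$, we get $\zeta_k(h_{0,n})\asymp\rho_n^{j_k}$. ∎

Call a pair $(H,r)$ *null* if $2r+e(H)<j_{\nu(H)}$. By (9),
$$s_{H,r}\le C\sigma_n^2\quad\text{for every pair that is not null.}\tag{10}$$

The quantity $q_{H,r}$ may involve squares of $u$, so it need not be a moment polynomial. The next lemma shows that moment polynomials nevertheless control it for null pairs.

**Lemma A.4.** *Let $b=2R+\binom m2+1$ and $0<\delta\le1$. Suppose $|z_{k,j}(u)|\le\delta$ for all $k$ and all $j<j_k$. Then $q_{H,r}(u)\le C\delta^{1/b}$ for every null pair. In particular, $q_{H,r}(w_0)=0$ for every null pair.*

*Proof.* Let $k=\nu(H)$, $e=e(H)$ and $p=2r+e+1$, so that $p\le\min(j_k,b)$. Let $\|\cdot\|_H$ be the $L^2$ norm with weight $\prod_{ab\in E}u(x_a,x_b)$.

For $0<x\le1/(2M)$ we have $1-xu\ge1/2$. So (8) and (3) give
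$$(x/2)^{e}\Big\|\sum_{i=0}^Rx^{i}\psi_{H,i}(u)\Big\|_H^2\le\zeta_k(xu)\le C(\delta+x^p).$$
Take $x_0=\delta^{1/p}/(4M)$ and $x=yx_0$ with $y\in[1,2]$. Then
$$\Big\|\sum_{i=0}^Ry^i\,x_0^i\psi_{H,i}(u)\Big\|_H^2\le Cx_0^{p-e}=Cx_0^{2r+1}.$$
By Lagrange interpolation, each coefficient of this polynomial in $y$ is a fixed linear combination of its values at $R+1$ fixed points of $[1,2]$. Hence $x_0^{2r}q_{H,r}(u)\le Cx_0^{2r+1}$, which gives $q_{H,r}(u)\le Cx_0\le C\delta^{1/b}$.

For $u=w_0$, let $\delta\downarrow0$. ∎

**Lemma A.5.** *For every pair and all large $n$,*
$$\|D_{H,r}(\rho_nu)-D_{H,r}(\rho_nw_0)\|_*^2\le C\,s_{H,r}\,\|u-w_0\|_1 .$$

*Proof.* By (6) and homogeneity, it suffices to bound by $C\rho_n^{e(H)}\|u-w_0\|_1$ the second moment of
$$\big(\psi_{H,r}(u)-\psi_{H,r}(w_0)\big)\prod_{e\in E}Z_e(\rho_nu)+\psi_{H,r}(w_0)\Big(\prod_{e\in E}Z_e(\rho_nu)-\prod_{e\in E}Z_e(\rho_nw_0)\Big).$$

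The function $\psi_{H,r}(u)$ is a fixed linear combination of partial integrals of products of $r$ values of $u$. Changing one factor at a time gives $\|\psi_{H,r}(u)-\psi_{H,r}(w_0)\|_1\le C\|u-w_0\|_1$. By boundedness, the same bound holds for the squared $L^2$ norm. Given $\xi^*$, different edges are independent and each $Z_e$ has second moment at most $M\rho_n$. This bounds the first term.

Both networks use the same $\eta^*$, so
$$\mathbb E\big[(Z_{ij}(\rho_nu)-Z_{ij}(\rho_nw_0))^2\mid\xi^*\big]\le\rho_n|u-w_0|(\xi_i^*,\xi_j^*).$$
Changing one edge at a time bounds the second term. ∎

**Lemma A.6.** *Let $U_g$ be the density, induced or not, of a motif $F_0$ with $\tau\ge1$ edges and $t(F_0,w_0)>0$. If $c_F\ne0$ and $H\subseteq F$ is a pattern with at least two nodes, then*
$$\rho_n^{2e(F)}/\mu(H)\le C\rho_n^{e(F)-\tau}\sigma_n^2 .$$

*Proof.* Every $F$ with $c_F\ne0$ contains a copy of $F_0$, and the copies themselves have $c_F=1$.

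Let $G$ be a pattern without isolated nodes that lies in such a copy. The integral of $\psi_{G,\tau-e(G)}(w_0)$ against $\prod_{ab\in G}w_0(x_a,x_b)$ is at least $t(F_0,w_0)>0$. So $q_{G,\tau-e(G)}(w_0)>0$, and the pair is not null by Lemma A.4. Now (10) gives
$$\rho_n^{2\tau}/\mu(G)\le C\sigma_n^2 .$$
Adding isolated nodes increases $\mu$. An edgeless graph on at least two nodes has larger $\mu$ than a single edge. So the bound holds for every subgraph $G$ of a copy with $\nu(G)\ge2$.

Given $H\subseteq F$, choose a copy $F'\subseteq F$. Let $G$ be $H$ with the edges outside $F'$ deleted. At most $e(F)-\tau$ edges are deleted, so $\mu(H)\ge\rho_n^{e(F)-\tau}\mu(G)$. The claim follows. ∎

**Lemma A.7.** *Under Assumptions 1 and 2, $T_n=\Delta_g(h_{0,n})/\sigma_n$ satisfies*
$$\limsup_n\ \sup_tP(|T_n-t|\le x)\le Cx^{1/m}\quad\text{for all }x>0 .$$

*Proof. Step 1: only abundant patterns matter.* We claim that, up to $o(\sigma_n)$ in $L^2$, the sum (2) can be restricted to a fixed set of pairs whose patterns are abundant.

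- Under 2.1, the terms with other patterns vanish.
- Under 2.3, keep the one-node patterns.
- Under 2.2, a non-zero term has $H\subseteq F$ and $s_{H,r}=\rho_n^{2e(F)}/\mu(H)$ for some $F$ with $c_F\ne0$. By Lemma A.6 and (7), it is negligible unless $\nu(H)=1$ or $F\cong F_0$.

Null pairs can also be dropped, because their terms are almost surely zero by Lemma A.4. Put
$$Y_H(\psi)=\mu(H)^{-1/2}\sum_\iota\psi(\xi^*_\iota)\prod_{ab\in E}Z_{\iota_a\iota_b}(h_{0,n}).$$
By (10), $T_n$ is within $o(1)$ in $L^2$ of a linear combination of the $Y_H(\psi_{H,r}(w_0))$ with bounded coefficients. By (6), $\|Y_H(\psi)\|_*\le C\|\psi\|_2$ for admissible $\psi$.

Fix $\delta\in(0,1/2)$ and average each $\psi_{H,r}(w_0)$ over a fine product grid. The result is admissible. It is a finite sum of products $\prod_af_a(x_a)$ of bounded functions, and by applying $1-I_a$ we may take $\int f_a=0$ at isolated nodes.

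We obtain $T_n'$ with $\limsup_n\|T_n-T_n'\|_*\le\delta$. It is a combination, with bounded coefficients, of finitely many variables $Y_H$ whose functions are such products. Each connected component $K$ of $H$, with its functions $f_a$, defines a variable $Y_K$ of the same kind.

*Step 2: joint moments.* Expand $\mathbb E\prod_{l=1}^dY_{H_l}$ and group the terms by how the images of the $H_l$ overlap. Identify each $H_l$ with its image, and let $G$ be their union.

A term vanishes unless every edge and every node of $G$ lies in at least two images. Since $\mathbb E(|Z_e|^p\mid\xi^*)\le C\rho_n$ for $p\ge1$, each remaining overlap type contributes
$$O\Big(\mu(G)\prod_l\mu(H_l)^{-1/2}\Big).$$

Let $P_l=H_l\cap\bigcup_{i<l}H_i$ and $P_l'=H_l\cap\bigcup_{i>l}H_i$. Then $P_l\cup P_l'=H_l$. We use the identity $\mu(X\cup X')\mu(X\cap X')=\mu(X)\mu(X')$, with $\mu(\emptyset)=1$. Building $G$ forwards and backwards gives
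$$\mu(G)=\prod_l\frac{\mu(H_l)}{\mu(P_l)}=\prod_l\frac{\mu(H_l)}{\mu(P_l')},\qquad\text{hence}\qquad\frac{\mu(G)^2}{\prod_l\mu(H_l)}=\prod_l\frac1{\mu(P_l\cap P_l')} .$$
By abundance, this tends to zero unless every $P_l\cap P_l'$ is empty, that is, unless every node lies in exactly two images.

In that case, every edge at a node lies in the same two images as the node. The connected components of the images therefore coincide in pairs. Different pairs have disjoint nodes and are independent. Thus
$$\mathbb E\prod_lY_{H_l}\to\sum\prod_{\{K,K'\}}\kappa(K,K'),\qquad\kappa(K,K')=\sum_{\varphi}\int\prod_af_a(x_a)f'_{\varphi(a)}(x_a)\prod_{ab\in K}w_0(x_a,x_b)\,dx .\tag{11}$$
The first sum runs over perfect matchings of the components that never match two components of the same $H_l$. The second runs over isomorphisms $\varphi:K\to K'$.

*Step 3: limits are Gaussian polynomials.* The matrix $\kappa$ is a limit of covariance matrices. Let $\Gamma=(\Gamma_K)$ be a centred Gaussian vector with covariance $\kappa$. Applying (11) to connected patterns, the method of moments gives $(Y_K)\Rightarrow\Gamma$.

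Let $p_H(\Gamma)$ be the Wick product of the $\Gamma_K$ over the components of $H$. By (F3), the limits in (11) are the joint moments of these Wick products. Expanding the square therefore gives
$$\|Y_H-p_H((Y_K))\|_*\to0 .$$

Along any subsequence on which the coefficients converge, $T_n'$ thus converges in law to a polynomial in $\Gamma$ of degree at most $m$. By (11), its variance is the limit of the variances, which is at least $1/4$. By (F4) and Chebyshev's inequality,
$$\limsup_n\sup_tP(|T_n-t|\le x)\le Cx^{1/m}+\delta^2/x^2,$$
where $C$ depends only on $m$. Let $\delta\downarrow0$. ∎

*Proof of Theorem 2.* Under $h_{0,n}$ the null terms vanish. So Lemma A.5 and (10) give
$$\Big\|\sum_{(H,r)\text{ not null}}D_{H,r}(\rho_nu)-\Delta_g(h_{0,n})\Big\|_*^2\le C\sigma_n^2\|u-w_0\|_1 .\tag{12}$$

Take $u=(\hat\rho_n/\rho_n)\hat w$ and $M=4M_0$. By Theorem 1(1), w.h.p. $u\le M$ and $\hat h_n=\rho_nu$, and the right side of (12) is $o_p(\sigma_n^2)$.

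For $j<j_k$, the polynomial $z_{k,j}$ is rational and homogeneous, and it vanishes at $w_0$. Only finitely many of these polynomials are non-zero. By Theorem 1(2), w.h.p. all of them satisfy $|z_{k,j}(u)|\le CN^{-1/3}$. Lemma A.4 and (7) then give
$$\Big\|\sum_{(H,r)\text{ null}}D_{H,r}(\hat h_n)\Big\|_*^2\le CN^{-1/(3b)} .\tag{13}$$
This is smaller than any power of $n$. On the other hand, (9) and $n\rho_n\to\infty$ show that $\sigma_n^2$ is bounded below by a power of $n$. Combining (2), (12) and (13) proves part 1.

For part 2, let $T_n^*=\Delta_g(\hat h_n)/\sigma_n$. For any $x>0$, the Kolmogorov distance is at most
$$\sup_tP(|T_n-t|\le x)+P^*(|T_n^*-T_n|>x).\tag{14}$$
Apply Lemma A.7 and part 1, then let $x\downarrow0$. ∎

*Proof of Corollary 1.* Let $J_n$ be the distribution function of $\Delta_g(h_{0,n})$. For each small $\delta>0$, Theorem 2(2) places $\hat q_\alpha$ between $J_n^{-1}(\alpha-\delta)$ and $J_n^{-1}(\alpha+\delta)$ w.h.p. By Lemma A.7, the largest jump of $J_n$ tends to zero. Part 1 follows.

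For part 2, write both kernels with the same order, and set $g=\theta_{g_2}(h)g_1-\theta_{g_1}(h)g_2$. This kernel is rational and satisfies 2.1. On $A^*(h)$,
$$\frac{U_{g_1}}{U_{g_2}}-\frac{\theta_{g_1}(h)}{\theta_{g_2}(h)}=\frac{\Delta_g(h)}{\theta_{g_2}(h)\big(\theta_{g_2}(h)+\Delta_{g_2}(h)\big)} .$$

Expand $\theta_{g_2}$ into homogeneous parts. By Theorem 1, each part evaluated at $\hat w$ converges to its value at $w_0$, and the parts that vanish at $w_0$ are $O_p(N^{-1/3})$. Hence $\theta_{g_2}(\hat h_n)/\theta_{g_2}(h_{0,n})\xrightarrow{p}1$. By (12) and (13) for $g_2$, we also have $\|\Delta_{g_2}(\hat h_n)\|_*=o_p(|\theta_{g_2}(h_{0,n})|)$.

For both $h=h_{0,n}$ and $h=\hat h_n$, the denominator is therefore $\theta_{g_2}(h_{0,n})^2(1+o_p(1))$. After scaling by $\theta_{g_2}(h_{0,n})^2/\sigma_n$, both centred ratios equal $T_n+o_p(1)$. Apply (14) to each, and conclude as in part 1. ∎

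*Proof of Theorem 3.* By Lemma A.2, w.h.p. $\hat j_k=j_k$ for all $k$. On that event, $\tilde\Delta_g$ is the sum over the pairs that are not null. Part 1 follows from (12) with $u=(\hat\rho_n/\rho_n)\tilde w$, and from (14). Neither uses rationality.

For part 2, condition (4) says that $s_{H,r}=O(\sigma_n^2)$ for every pair that occurs in (2). Apply Lemma A.5 to all of these pairs, and then use (14).

Finally, consider a non-degenerate motif density with $\tau$ edges. Non-degeneracy forces $t(F_0,w_0)>0$, so Lemma A.6 gives (4) when $\nu(H)\ge2$. If $\nu(H)=1$, then $q_{H,\tau}(w_0)>0$. Lemma A.4 and (10) give $\rho_n^{2\tau}/n\le C\sigma_n^2$, which implies (4). ∎

### A.3 Proofs of the negative results

*Proof of Proposition 1.* The smoothing weights of Nowakowicz (2024) are $K(\hat d_{it}^2/b_n)$, where
$$\hat d_{ij}^2=\rho_n^{-4}n^{-3}\sum_t\big((A^2)_{ti}-(A^2)_{tj}\big)^2 .$$
The assumptions there give $\log n/(n\rho_n^2)=o(b_n)$ and $b_n\to0$.

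By Bernstein's inequality, w.h.p. all degrees are at most $2n\rho_n$, and all codegrees equal $(n-2)\rho_n^2+O(\sqrt{n\rho_n^2\log n})$. So $\max\hat d_{ij}^2\le C\log n/(n\rho_n^2)=o(b_n)$, and all weights are equal. The estimated link probability is then $(d_i+d_j)/2$, where $d_i$ is the degree of $i$ divided by $n-1$.

The variable $n^{-1}\sum_i(d_i-\rho_n)^2$ has mean $(1+o(1))\rho_n/n$ and variance $O(\rho_n^2/n^3)$. Also $(\hat\rho_n-\rho_n)^2=O_p(\rho_n/n^2)$. The empirical variance of the $d_i$ is therefore $(1+o_p(1))\rho_n/n$.

Given the resampled nodes, the mean of the bootstrap edge density is the average of their $d_i$. This contributes $(1+o_p(1))\rho_n/n^2$ to the bootstrap variance. Link noise contributes $(2+o_p(1))\rho_n/n^2$. The true variance is $(2+o(1))\rho_n/n^2$. ∎

*Proof of Theorem 4. Part 1.* Pass to a subsequence on which $n\rho_n\le K$. Let $P^{(0)}$ have $w_0=1$. Let $P^{(1)}$ have $w_0=1+\lambda s(x)s(y)$ as in Section 3.2, with $\lambda^2K\le1/2$.

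In both models, triangles that share exactly one node are uncorrelated. The variance of the triangle count is therefore
$$\binom n3(\rho_n^3t_3-\rho_n^6t_3^2)+12\binom n4(\rho_n^5t_4-\rho_n^6t_3^2),$$
where $t_3$ and $t_4$ are the moments of a triangle and of two triangles sharing an edge. Both equal 1 under $P^{(0)}$. Under $P^{(1)}$ they equal $1+\lambda^3$ and $1+2\lambda^3+\lambda^4$. So the ratio of the two variances is at least $1+\lambda^3-o(1)$.

Let $\Lambda=dP^{(1)}/dP^{(0)}$ and $a_n=\lambda^2\rho_n/(1-\rho_n)$. With independent uniform signs $x_i$,
$$\mathbb E^{(0)}\Lambda^2=\mathbb E\prod_{i<j}(1+a_nx_ix_j)\le\mathbb E\exp\Big(\frac{a_n}2\Big(\sum_ix_i\Big)^2\Big)\le(1-na_n)^{-1/2}=O(1).$$
By Cauchy–Schwarz, events whose probability vanishes under $P^{(0)}$ also have vanishing probability under $P^{(1)}$. An estimator that is ratio-consistent under $P^{(0)}$ therefore tracks the wrong variance under $P^{(1)}$.

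*A family of kernels.* For $\gamma\in[0,1]$, let $g_\gamma$ be the symmetrisation of
$$(a_{12}a_{34}-\gamma a_{12}a_{13})(a_{56}a_{78}-\gamma a_{56}a_{57}).$$
Under $P_\pi$ each factor has mean $\rho_n^2\pi^3(\pi-\gamma)$, so $\theta=\rho_n^4\pi^6(\pi-\gamma)^2$. Write $\sigma_n^2(\pi,\gamma)$ for the variance. It is positive, by (8) for the pattern of four disjoint edges.

Every motif in $g_\gamma$ is a forest with four edges. For a pattern with $d$ components, (7) therefore gives
$$\|D_{H,r}\|_*^2\le C\rho_n^8\,n^{-d}(n\rho_n)^{-e(H)},$$
uniformly in $\pi$ and $\gamma$. The node types are Bernoulli$(\pi)$, so the one-node patterns contribute exactly $\pi(1-\pi)(\partial_\pi\theta)^2/n$ to the variance. All other patterns contribute $o(\rho_n^8/n)$. Thus
$$p_\pi(\gamma)\le n\rho_n^{-8}\sigma_n^2(\pi,\gamma)\to p_\pi(\gamma):=\pi^{11}(1-\pi)(\pi-\gamma)^2(8\pi-6\gamma)^2 .\tag{15}$$

Before symmetrisation, a connected pattern can only involve one of the two factors. When $\gamma=\pi$, the other factor integrates to zero. Only patterns with $d\ge2$ remain, so for a constant $C_0$ independent of $\pi$,
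$$\sigma_n^2(\pi,\pi)\le C_0\rho_n^8/n^2 .\tag{16}$$

For fixed $\pi$ and $a$, the laws $P_\pi$ and $P_{\pi+a/\sqrt n}$ are mutually contiguous. This holds for the Bernoulli node types, and the law of $A$ given the types does not depend on $\pi$.

*Part 2.* Suppose such a rule exists, and let $\hat p_n(\gamma)=n\rho_n^{-8}\mathrm{Var}^*(U_{g_\gamma})$. This is a non-negative polynomial in $\gamma$ of degree at most four. Consistency at five fixed values of $\gamma$, together with (15), shows that under $P_\pi$ its coefficients converge in probability to those of $p_\pi$.

Consistency at $\gamma=\pi$, together with (16), gives
$$f_n(\pi):=P_\pi\big(\hat p_n(\pi)>2C_0/n\big)\to0\quad\text{for every }\pi .$$
Hence $\int_0^1f_n\to0$.

We have $p_\pi''(\pi)=8\pi^{13}(1-\pi)$. Fix $a$ such that $a^2p_\pi''(\pi)>4C_0$ for all $\pi\in[1/3,2/3]$. The integrals of $f_n(\pi\pm a/\sqrt n)$ over this interval tend to zero. So there are a point $\pi\in[1/3,2/3]$ and a subsequence along which $f_n(\pi\pm a/\sqrt n)\to0$ for both signs.

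By contiguity, along that subsequence we have w.h.p. under $P_\pi$
$$\hat p_n(\pi+a/\sqrt n)+\hat p_n(\pi-a/\sqrt n)-2\hat p_n(\pi)\le4C_0/n .$$
By convergence of the coefficients, the left side equals $(a^2p_\pi''(\pi)+o_p(1))/n$. This contradicts the choice of $a$.

*Part 3.* Take $\gamma=1/2$. By (15),
$$\sigma_n^2(1/2+a/\sqrt n,\,1/2)\ge ca^2\rho_n^8/n^2$$
for large $n$, with $c$ independent of $a$. For large $a$, this is more than twice the bound (16) at $\pi=1/2$. The two sequences of models are contiguous, so no estimator is ratio-consistent under both. ∎

### A.4 Useful results

**(F1) Grothendieck's inequality** (see Alon and Naor 2006). For every real matrix, $\|B\|_\pm\le\|B\|_G\le2\|B\|_\pm$.

**(F2) Counting lemma** (Lovász 2012, Chapter 10). If $B$ and $B'$ are symmetric with entries in $[0,M]$, then
$$|t(F,B)-t(F,B')|\le e(F)M^{e(F)-1}\|B-B'\|_\pm .$$

**(F3) Moments of Wick products** (Janson 1997, Chapter 3). The Wick product of $d$ centred jointly Gaussian variables is a polynomial of degree at most $d$ in them. The expectation of a product of Wick products is a sum over the perfect matchings of all their factors that never match two factors of the same Wick product. Each matching contributes the product of the covariances of its pairs.

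**(F4) Anti-concentration** (Carbery and Wright 2001). There is an absolute constant $C$ such that every non-zero polynomial $X$ of degree at most $m$ in a Gaussian vector satisfies
$$P\big(|X|\le x(\mathbb EX^2)^{1/2}\big)\le Cm\,x^{1/m}\quad\text{for all }x>0 .$$
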